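\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Exact Amount of Missing Data that Hides Dependence among
Conditionally I.I.D.\ Variables, with Applications to Independence Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
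This work asks when missing data hide dependence from every test of mutual
independence that controls the Type I error under arbitrary missingness.
Suppose that the $d$ entries of a partially observed row, including whether
they are missing, are i.i.d.\ given a latent variable. We prove that the law of
such a row can be produced by deleting entries from independent variables if
and only if an explicit index of the complete cases is at most one. When the
complete cases have a mixture density $g$, the index is
$\int g(x,\ldots,x)^{1/d}\,dx$. For Gaussian variables with common correlation
$\gamma\in(0,1)$, whose entries are deleted independently with probability $s$,
dependence is therefore detectable exactly when
\[
 s<1-\Big(\frac{1-\gamma}{1+(d-1)\gamma}\Big)^{(d-1)/(2d)},
\]
a threshold that tends to one as $d$ grows. We give a rank test that is valid
at every sample size and, for conditionally i.i.d.\ rows with continuous
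observed values, is consistent whenever the index exceeds one. For an arbitrary
distribution on $\R^d$ under independent deletion, we determine the reciprocal
of the critical observation probability to within an additive constant of one,
in every dimension.
\end{abstract}

\section{Introduction}

We consider a data matrix with $n$ rows and $d$ columns, some of whose entries
are missing for unknown reasons, and ask when it is possible to establish that
the columns are dependent. Selective deletion can make independent variables
look dependent. A test that assumes nothing about the deletion must rule out
this explanation before it rejects.

For $d=2$, Zeng, Adams and Bodenham \cite{zeng} constructed such a test. They
computed the smallest and largest values of Spearman's footrule over all
imputations, and rejected independence only if every imputation is significant.
In their simulations the test is useful until roughly $15\%$ of the pairs are
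incomplete, and its power falls to zero soon afterwards.

This leaves two questions. The first is whether the loss of power is a feature
of the statistic or of the problem, that is, how much missing data the best
possible test can tolerate. The second is what happens with more than two
variables, as when several raters or replicates are tested for agreement.
Complete rows then become exponentially rare, and one might expect the
tolerance to shrink.

We answer both questions exactly for rows that are conditionally i.i.d., the
usual model for raters, replicates and random effects. The answer is a
one-dimensional integral, and it shows that the tolerance grows with the number
of variables. For Gaussian variables with common correlation $0.5$ and
independent deletion, dependence can be established until $24\%$ of the entries
are missing when $d=2$, until $66\%$ are missing when $d=10$, and until almost
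$90\%$ are missing when $d=100$. Beyond these proportions no valid test has
power above its level, at any sample size.

\subsection{Contributions}

Our main result is Theorem~\ref{thm:main}. It states that a conditionally
i.i.d.\ partially observed row is compatible with independence if and only if
its \emph{diagonal index} is at most one. The index depends only on the
probabilities that a row is complete and has all its entries in a common set.
That this condition is necessary is elementary. The content of the theorem is
that it is also sufficient: none of the $2^d-1$ incomplete patterns, and no
event away from the diagonal, supplies a further obstruction. The proof rests
on an inequality for increasing functions of partially observed vectors,
Lemma~\ref{lem:tangent}. Closed forms follow for the equicorrelated Gaussian
and Clayton models.

Our second contribution is a test that attains this limit.
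Algorithm~\ref{alg} uses only the ranks of the observed entries and controls
the Type I error for all $n$ and $d$. For conditionally i.i.d.\ rows with
continuous observed values, it is consistent whenever any valid test has power
above its level (Theorems~\ref{thm:valid} and~\ref{thm:power}). The sample size
it needs stays bounded as more variables are added, even though the sample then
typically contains no complete row.

Finally, we consider arbitrary distributions under independent deletion.
Theorem~\ref{thm:general} locates the reciprocal of the critical observation
probability in an interval of length one, in any dimension. This is accurate
for strong dependence. Proposition~\ref{prop:gauss} gives the threshold to
first order for a class of weakly dependent Gaussian vectors that need not be
exchangeable.

\subsection{Missing data mechanisms}

Under the null hypothesis we make no assumption about the mechanism. The set of
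missing entries may depend on the whole data matrix, so the data may be missing
not at random (MNAR) in the sense of \cite{little}.

A statement about power, on the other hand, needs a mechanism under the
alternative. The simplest is \emph{independent deletion}, in which each entry
is observed with probability $q$, independently of the data and of the other
entries. This is a case of data missing completely at random (MCAR), although
the test does not know this. Our main theorem allows more. If the variables are
i.i.d.\ given a latent $\Theta$, each entry may be observed with a probability
that depends on $\Theta$ and on its own value, through the same function for
all entries. This includes shared-parameter and self-censoring MNAR mechanisms.

\subsection{Related Work}

Worst-case bounds for missing data have a long history; see \cite{horowitz}.
For rank correlation, besides \cite{zeng}, Cutbill and Tabri \cite{cutbill}
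derive bounds on Kendall's $\tau$ that always contain zero. These works concern
one statistic and two variables, whereas our negative results cover all tests.
The independence tests of \cite{alvo,cuparic} are calibrated under assumptions
on the mechanism. Estimation when only a fraction of the rows is subject to an
arbitrary mechanism is studied in \cite{ma,caramanis}.

Whether one law can be obtained from another by deleting entries is a coupling
question. The general criterion of \cite{strassen,artstein} answers it with one
inequality for every subset of $\R^d$. Our work reduces this system, together
with the search over all product laws, to a single number.

The closest earlier result is due to Liggett and Steif
\cite[Corollary~1.1]{liggett}. They proved that a finite mixture-of-i.i.d.\
binary sequence dominates a Bernoulli product measure if and only if the
all-zero sequence has small enough probability. This is the case of
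Theorem~\ref{thm:main}(i) in which only one value can be observed. With several
values, the missing entries have to be shared out among them, and the coupling
must respect the constraints for all values at once.

Talagrand \cite[Conjecture~7.8]{talagrand} conjectured that a spread random set
is dominated by a Bernoulli product measure after independent thinning. This
was proved by Fang and Wang \cite{fang}, using an argument of Li \cite{li}.
Theorem~\ref{thm:general} is a many-valued counterpart of that result, and the
principle behind it is theirs. We include a short proof because we need an
explicit constant and a dominating vector with exactly one value in each
coordinate.

\section{Exact Thresholds in the Presence of Missing Data}

\subsection{Notation and definitions}

Throughout, $d\ge2$, $[d]=\{1,\ldots,d\}$ and $\alpha\in(0,1)$. The symbol $*$
denotes a missing entry, and $S_*=S\cup\{*\}$ for any set $S$. For
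$z,z'\in S_*^d$ we write $z\preceq z'$ if $z_j\in\{*,z'_j\}$ for every $j$. If
moreover $z'\in S^d$, then $z'$ is an \emph{imputation} of $z$. A function $f$
is \emph{increasing} if $z\preceq z'$ implies $f(z)\le f(z')$. For a random
variable $V$ we write $\|V\|_d=(\E|V|^d)^{1/d}$.

\begin{definition}
A law $\nu$ on $\R_*^d$ is \emph{compatible with} a law $Q$ on $\R^d$ if there
is a coupling of $Z\sim\nu$ and $Y\sim Q$ with $Z\preceq Y$ almost surely. It is
\emph{compatible with independence} if this holds for some product law $Q$. A
test based on partially observed rows $Z_1,\ldots,Z_n$ is \emph{valid} if it
rejects with probability at most $\alpha$ whenever $X_1,\ldots,X_n$ are i.i.d.\
from a product law and $Z_i\preceq X_i$ almost surely for every $i$.
\end{definition}

The following standard argument reduces the testing problem to compatibility.

\begin{proposition}\label{prop:dich}
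Suppose that the observed rows are i.i.d.\ with law $\nu$. If $\nu$ is
compatible with independence, then every valid test has power at most $\alpha$,
for every $n$. Otherwise there is a sequence of valid tests whose power tends
to one.
\end{proposition}

\begin{remark}
If the observed values have no atoms, the margins of $Y$ can be taken
continuous. Indeed, $Z_j=*$ almost surely on the event that $Y_j$ equals one of
its atoms, and on this event $Y_j$ can be replaced by an independent Gaussian
variable. For such alternatives, restricting the null hypothesis to data
without ties, as in \cite{zeng}, therefore changes nothing.
\end{remark}

For a law $P$ on $\R^d$, let $P^{(q)}$ be the law of the observed row under
independent deletion with observation probability $q$. Define
\[
 q^*(P)=\sup\{q\in[0,1]: P^{(q)}\text{ is compatible with independence}\},
 \qquad s^*(P)=1-q^*(P).
\]
Further deletion preserves compatibility. Hence dependence is detectable when
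the missing proportion is below the \emph{threshold} $s^*(P)$, and undetectable
when it is above. We bound the threshold from below in Section~\ref{sec:lower}
and from above in Section~\ref{sec:upper}. All proofs are in the Supplementary
Material.

\subsection{Lower Bound of the Threshold}\label{sec:lower}

\begin{definition}
The \emph{diagonal index} of a law $\nu$ on $\R_*^d$ is
\[
 \Lambda(\nu)=\sup\sum_{k}\nu(A_k^d)^{1/d},
\]
where the supremum is over finite Borel partitions $(A_k)$ of $\R$. The
\emph{spread index} $\lambda(P)\in[1,\infty]$ of a law $P$ on $\R^d$ is the
infimum of the numbers $\lambda\ge1$ for which some product law $Q$ satisfies
\begin{equation}\label{eq:spread}
 P_T\le\lambda^{|T|}Q_T\qquad\text{for all }T\subset[d].
\end{equation}
Here $P_T$ and $Q_T$ are the marginal laws of the coordinates in $T$.
\end{definition}

Note that $\Lambda(P^{(q)})=q\Lambda(P)$. Deletion cannot raise the probability
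of observing given values in given coordinates, and this yields the next
result.

\begin{proposition}\label{prop:lower}
If $\nu$ is compatible with independence, then $\Lambda(\nu)\le1$. For every law
$P$ on $\R^d$, we have $1/q^*(P)\ge\Lambda(P)$ and $1/q^*(P)\ge\lambda(P)$.
\end{proposition}

\subsection{Upper Bound of the Threshold}\label{sec:upper}

An upper bound requires a random imputation whose coordinates are exactly
independent. We start with the case in which the lower bound is attained.

\subsubsection{Conditionally i.i.d.\ case}

\begin{definition}
A law $\nu$ on $\R_*^d$ is \emph{conditionally i.i.d.}, directed by a random
sub-probability measure $p$ on $\R$, if given $p$ the coordinates are i.i.d.\
with law $p+(1-p(\R))\delta_*$.
\end{definition}

For such a law, $\nu(A^d)^{1/d}=\|p(A)\|_d$. The main step concerns a finite
alphabet $S$. Given a sub-probability vector $p=(p_x)_{x\in S}$ and a function
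$f$ on $S_*^d$, put
\[
 p_*=1-\sum_{x\in S}p_x,\qquad
 F(p)=\sum_{z\in S_*^d}f(z)\prod_{j=1}^dp_{z_j},\qquad
 F_x=\frac{\partial F}{\partial p_x},
\]
where $p_*$ is regarded as a function of $(p_x)_{x\in S}$.

\begin{lemma}\label{lem:tangent}
Let $f$ be increasing, and let $\mu$ be a probability vector on $S$ with
positive entries. Then $F_x(\mu)\ge0$ for all $x\in S$, and every
sub-probability vector $p$ satisfies
\[
 F(p)\le F(\mu)+\frac1d\sum_{x\in S}\mu_xF_x(\mu)
 \Big\{\Big(\frac{p_x}{\mu_x}\Big)^d-1\Big\}.
\]
\end{lemma}

The proof moves from $\mu$ to $p$ along a path on which only the symbols with
the currently largest or smallest likelihood ratio change. The path creates no
missing mass until all increases are complete. Along this path, each derivative
that is needed can be compared with its value at $\mu$. The resulting bound is
affine in the powers $p_x^d$, so it can be averaged over a random $p$.

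\begin{theorem}\label{thm:main}
Let $\nu$ be a conditionally i.i.d.\ law on $\R_*^d$, directed by $p$.
\begin{itemize}
\item[(i)] For a probability measure $\mu$ on $\R$, the law $\nu$ is compatible
with $\mu^{\otimes d}$ if and only if $\nu(A^d)\le\mu(A)^d$ for every Borel set
$A\subset\R$.
\item[(ii)] The law $\nu$ is compatible with independence if and only if
$\Lambda(\nu)\le1$.
\item[(iii)] If $p$ has a jointly measurable Lebesgue density $p(x)$, and
$g(x_1,\ldots,x_d)=\E\prod_jp(x_j)$ is the resulting sub-probability density of
the complete cases, then
\[
 \Lambda(\nu)=\int_\R g(x,\ldots,x)^{1/d}\,dx.
\]
\end{itemize}
In particular, if $P$ is a conditionally i.i.d.\ law on $\R^d$, then
$q^*(P)=1/\Lambda(P)$, and $P^{(q)}$ is compatible with independence exactly
when $q\le q^*(P)$.
\end{theorem}

Part (ii) allows the independent variables to have different margins. If $P$
has conditional densities given a latent $\Theta$, then
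$\frac{d}{d-1}\log\Lambda(P)$ is Sibson's information of order $d$
\cite{sibson} between $\Theta$ and one coordinate.

\begin{remark}
Exchangeability alone is not enough in Theorem~\ref{thm:main}. The uniform law
on $\{(0,1),(1,0)\}$ has diagonal index one, but it has no missing entries and
is not a product law.
\end{remark}

\subsubsection{General case}

Without any structure, the spread index determines the threshold up to an error
that does not depend on the dimension.

\begin{theorem}\label{thm:general}
For every $d$ and every law $P$ on $\R^d$,
\[
 \lambda(P)\le\frac1{q^*(P)}\le\lambda(P)+1 .
\]
\end{theorem}

The next result shows that the additive constant cannot be reduced to $1/2$.

\begin{proposition}\label{prop:gap}
For every $\varepsilon>0$ there are a dimension $d$ and a law $P$ on $\R^d$ with
$\lambda(P)<1+\varepsilon$ and $q^*(P)\le0.66$.
\end{proposition}

\subsection{Additional Results}

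Theorem~\ref{thm:main} gives closed forms in standard models.

\begin{corollary}\label{cor:forms}
If $P$ is standard Gaussian with common correlation $\gamma\in[0,1)$, then
\[
 q^*(P)=\Big(\frac{1-\gamma}{1+(d-1)\gamma}\Big)^{(d-1)/(2d)}.
\]
If $P$ is the Clayton copula with parameter $\theta>0$, then
$q^*(P)=\prod_{k=1}^{d-1}(1+k\theta)^{-1/d}$.
\end{corollary}

Table~\ref{tab} lists some Gaussian thresholds. For fixed $\gamma>0$, the
critical observation probability is asymptotic to
$\{(1-\gamma)/(\gamma d)\}^{1/2}$ as $d\to\infty$.

\begin{table}[ht]
\centering
\caption{The threshold $s^*$, as a percentage of entries, for equicorrelated
Gaussian variables under independent deletion.}\label{tab}
\begin{tabular}{lrrrrr}
\hline
 & $d=2$ & $d=3$ & $d=5$ & $d=10$ & $d=100$\\
\hline
$\gamma=0.1$ & 4.9 & 9.1 & 16.2 & 28.6 & 70.9\\
$\gamma=0.3$ & 14.3 & 24.1 & 36.7 & 52.7 & 84.6\\
$\gamma=0.5$ & 24.0 & 37.0 & 51.2 & 66.0 & 89.8\\
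\hline
\end{tabular}
\end{table}

The theorem also covers the i.i.d.\ version of the MCAR design in \cite{zeng}.
There a Gaussian pair is complete with probability $1-s$ and has each of the
three incomplete patterns with probability $s/3$. For $s\le3/4$, there is a
random variable $W\in[0,1]$ with $\E W=1-2s/3$ and $\E W^2=1-s$. Observing each
entry with probability $W$ reproduces the design, so the observed pair is
conditionally i.i.d.\ for $\gamma\in[0,1)$. Its index is
$(1-s)^{1/2}\{(1+\gamma)/(1-\gamma)\}^{1/4}$. For $\gamma=0.5$, dependence is
thus detectable until $1-3^{-1/2}\approx42\%$ of the pairs are incomplete. In
the finite-sample simulations of \cite{zeng}, the footrule test has no power at
$22\%$.

Our results also apply to Gaussian vectors that are not exchangeable.

\begin{proposition}\label{prop:gauss}
Let $P=N(0,R)$, where $R$ is a $d\times d$ correlation matrix.
\begin{itemize}
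\item[(i)] Suppose that $R$ has non-negative entries and that
$\sum_{j\ne i}R_{ij}=\beta<1$ for every $i$. Then
\[
 (1+\beta)^{1/2}\le 1/q^*(P)\le\exp\{\beta/(2-2\beta)\}.
\]
Hence $s^*(P)=\beta/2+O(\beta^2)$ as $\beta\to0$, uniformly in $d$.
\item[(ii)] Suppose that $R_{ij}=\gamma^{|i-j|}$ with $\gamma\in[0,1)$. Then
every limit point of $s^*(P)$ as $d\to\infty$ lies in $[\gamma,1/(2-\gamma)]$.
\end{itemize}
\end{proposition}

For $\gamma=0.9$, the interval in (ii) is $[0.9,0.909\ldots]$. We do not know
whether the limit equals $\gamma$.

\section{Independence Testing with Missing Data}

The test in Proposition~\ref{prop:dich} is tuned to the alternative and searches
over all product laws. We now give an explicit test that needs no tuning.

\subsection{A rank test in the presence of missing data}

Split the observed entries of each column by rank into $K$ blocks. If many rows
have many entries in block $k$, then under independence this block must occupy
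a large share of the marginal distributions. We compute a lower confidence
bound for each share, and reject when the bounds add up to more than one.

Let $Z_{ij}$ be the entry in row $i$ and column $j$, and let $n_j$ be the number
of observed entries in that column. The rank of an observed entry is the number
of observed entries in its column that do not exceed it. Its \emph{block} is
$\lceil K\cdot\mathrm{rank}/n_j\rceil$. For $k\in[K]$ and $m\in[d]$, let
$N_{K,k,m}$ be the number of rows with at least $m$ observed entries in block
$k$.

Let $\mathrm{kl}(a,w)$ be the Kullback--Leibler divergence of the
$\mathrm{Bernoulli}(a)$ law from the $\mathrm{Bernoulli}(w)$ law. For
$w\in[0,1]$, define
\[
 \psi_m(w)=\begin{cases}\exp\{-d\cdot\mathrm{kl}(m/d,w)\},& w<m/d,\\
 1,&w\ge m/d.\end{cases}
\]
This function is non-decreasing, and $\psi_d(w)=w^d$. Finally, write
$B(N,\pi)=\Pr\{\mathrm{Bin}(n,\pi)\ge N\}$ and set
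\[
 \delta=\frac{\alpha}{d(n+1)^{2d}},\qquad
 L(N,m)=\inf\{w\in[0,1]:B(N,\psi_m(w))>\delta\}.
\]

\begin{algorithm}[ht]
\caption{A test of mutual independence under arbitrary missingness}\label{alg}
\begin{algorithmic}[1]
\Require A partially observed $n\times d$ matrix and a level $\alpha$.
\Ensure Whether mutual independence of the columns is rejected.
\State Rank the observed entries within each column.
\For{$K=1,2,4,\ldots$ with $K\le n$}
\State Compute $N_{K,k,m}$ for all $k\in[K]$ and $m\in[d]$.
\State Let $T_K=\sum_{k=1}^K\max_{m\in[d]}L(N_{K,k,m},m)-2K/n$.
\EndFor
\State Reject if $\max_KT_K>1$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Ranking takes $O(nd\log n)$ steps. The counts take $O(nd)$ steps for each of the
$O(\log n)$ values of $K$. The algorithm therefore needs $O(nd\log n)$ steps,
together with at most $2nd$ evaluations of $L$. Each evaluation inverts a
monotone function of one variable.
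\end{remark}

\begin{theorem}\label{thm:valid}
Algorithm~\ref{alg} is valid for all $n$ and $d$.
\end{theorem}

\subsection{Power of the test}

Fix a random sub-probability measure $p$, and let $\nu_d$ be the conditionally
i.i.d.\ law on $\R_*^d$ that it directs. Since $\|p(A)\|_d$ is non-decreasing in
$d$, so is $\Lambda(\nu_d)$.

\begin{theorem}\label{thm:power}
Suppose that the measure $\E p$ has no atoms and that $\Lambda(\nu_{d_0})>1$.
Then the power of Algorithm~\ref{alg} against $n$ i.i.d.\ rows from $\nu_d$ tends
to one as $n\to\infty$, uniformly over $d\ge d_0$.
\end{theorem}

Together with Proposition~\ref{prop:dich} and Theorem~\ref{thm:main}, this gives
a dichotomy for these alternatives. Either Algorithm~\ref{alg} is consistent, or
no valid test has power above $\alpha$. The same holds after a different
strictly increasing transformation of each column, since this changes neither
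the ranks nor compatibility. The optimality concerns the set of detectable
alternatives. The union bound behind $\delta$ makes the test conservative, and
we make no claim about its efficiency in small samples.

\clearpage
\section*{Supplementary Material}
\appendix

\section{Some important lemmas}

For a finite alphabet $S$ and $E\subset S^d$, let $E^{\downarrow}$ be the set of
$z\in S_*^d$ that have an imputation in $E$. The finite case of Strassen's
theorem \cite{strassen}, which is the weighted form of Hall's marriage theorem,
states that a law $\nu$ on $S_*^d$ is compatible with a law $Q$ on $S^d$ if and
only if
\begin{equation}\label{eq:hall}
 Q(E)\le\nu(E^{\downarrow})\qquad\text{for all }E\subset S^d.
\end{equation}

For an integer $h\ge1$, let $S_h$ be the partition of $\R$ into $(-\infty,-h]$,
$(h,\infty)$, and the dyadic intervals of length $2^{-h}$ in $(-h,h]$. The
\emph{$h$-th discretization} replaces each real entry by its cell and leaves
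$*$ unchanged.

\begin{lemma}\label{lem:limit}
Suppose that, for every $h$, the $h$-th discretization of $\nu$ is compatible
with a product law $Q^h$ on $S_h^d$. Then $\nu$ is compatible with independence.
If every $Q^h$ is the discretization of the same product law $Q$, then $\nu$ is
compatible with $Q$.
\end{lemma}

\begin{proof}
Lift $Q^h$ to a product law on $\R^d$ by choosing a point in each cell, or use
$Q$ in the second case. Draw the cells from the given coupling. Then draw
$Z\sim\nu$, and $Y^h$ from the lifted law, conditionally on their cells. Whenever
$Z_j\in(-h,h]$, we have $|Z_j-Y^h_j|\le2^{-h}$.

Regard $*$ as an isolated point and $Y^h$ as an element of $[-\infty,\infty]^d$.
The laws of $(Z,Y^h)$ are tight, so a subsequence converges weakly to the law of
some $(Z,Y)$. The coordinates of $Y$ are independent, and $Y\sim Q$ in the second
case. For $C,\varepsilon>0$, the set
$\{z_j\in(-C,C),\ |z_j-y_j|>\varepsilon\}$ is open and has probability zero for
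large $h$. It therefore has probability zero in the limit. Thus $Z\preceq Y$
almost surely. An infinite $Y_j$ occurs only when $Z_j=*$. Replacing infinite
values by $0$ preserves both independence and the relation $Z\preceq Y$.
\end{proof}

\begin{lemma}\label{lem:index}
\begin{itemize}
\item[(i)] If $P$ has a continuous density $g$ on $\R^d$, then
$\Lambda(P)\ge\int g(x,\ldots,x)^{1/d}dx$.
\item[(ii)] If $\nu$ is directed by $p$, and $p$ has a jointly measurable
density, then $\Lambda(\nu)=\int\|p(x)\|_d\,dx$.
\item[(iii)] Suppose that $\nu$ is directed by $p$, and that $\bar p=\E p$ is
non-zero and has no atoms. Let $G$ be the distribution function of
$\bar p/\bar p(\R)$, and let $J_{K,k}=\{x:\lceil KG(x)\rceil=k\}$. Then
\[
 \Lambda(\nu)=\sup_{K\in\{1,2,4,\ldots\}}\sum_{k=1}^K\|p(J_{K,k})\|_d.
\]
\end{itemize}
\end{lemma}

\begin{proof}
In (i) put $\nu=P$. For $x$ in a bounded cell $A\in S_h$, let
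$g_h(x)=2^{hd}\nu(A^d)$, and let $g_h(x)=0$ elsewhere. Then
$\Lambda(\nu)\ge\int g_h^{1/d}$. In case (i), $g_h(x)\to g(x,\ldots,x)$, and
Fatou's lemma gives the claim.

In case (ii), $g_h(x)=\E\,p_h(x)^d$, where $p_h(x)$ is the average of the density
$p$ over the bounded cell containing $x$. By Lebesgue's differentiation theorem
and Fubini's theorem, for almost every $x$ we have $p_h(x)\to p(x)$ almost
surely. Applying Fatou's lemma twice gives $\Lambda(\nu)\ge\int\|p(x)\|_d\,dx$.
The reverse inequality follows from Minkowski's inequality,
\begin{equation}\label{eq:mink}
 \|p(A)\|_d\le\int_A\|p(x)\|_d\,dx .
\end{equation}

In case (iii), the sets $J_{K,k}$, $k\in[K]$, form nested partitions of $\R$ up
to a $\bar p$-null set, so the supremum is at most $\Lambda(\nu)$. Since
$G^{-1}(G(x))=x$ for $\bar p$-almost every $x$, these partitions generate the
Borel sets up to $\bar p$-null sets. Take a Borel partition $A_1,\ldots,A_l$ and
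$\varepsilon>0$. For large $K$, the sets $J_{K,k}$ can be grouped into unions
$A'_1,\ldots,A'_l$ with $\bar p(A_i\triangle A'_i)<\varepsilon$ for every $i$.
Because $p(\R)\le1$, we have $\|p(A_i)-p(A'_i)\|_d\le\varepsilon^{1/d}$. The
triangle inequality gives
\[
 \sum_k\|p(J_{K,k})\|_d\ge\sum_i\|p(A'_i)\|_d
 \ge\sum_i\|p(A_i)\|_d-l\varepsilon^{1/d}.
\]
Letting $\varepsilon\to0$ proves (iii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dich}}

If $\nu$ is compatible with independence, then $n$ independent copies of the
coupling form a null model whose observed rows are i.i.d.\ from $\nu$. The first
claim follows.

Otherwise, by Lemma~\ref{lem:limit}, there is an $h$ such that the $h$-th
discretization of $\nu$ lies outside the set $\mathcal C$ of laws on
$(S_h)_*^d$ that are compatible with independence. The elements of $\mathcal C$
are the laws $Q\mathcal M$, where $Q$ is a product law and $\mathcal M$ is a
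Markov kernel that only deletes entries. Hence $\mathcal C$ is compact. Let
$\hat\nu$ be the empirical law of the discretized observed rows. Reject when the
$\ell^1$ distance from $\hat\nu$ to $\mathcal C$ exceeds
$\alpha^{-1}(|S_h|^d/n)^{1/2}$. By the law of large numbers, the power against
$\nu$ tends to one.

Under the null hypothesis, let $Q$ and $\hat Q$ be the true and empirical laws of
the discretized complete rows. Whatever the mechanism, $\hat\nu=\hat Q\mathcal M$
for some random deletion kernel $\mathcal M$. The distance from $\hat\nu$ to
$\mathcal C$ is then at most
$\|\hat Q\mathcal M-Q\mathcal M\|_1\le\|\hat Q-Q\|_1$. The last quantity has
expectation at most $(|S_h|^d/n)^{1/2}$, so the test is valid by Markov's
inequality. \qed

\section{Proof of lower bounds}

\subsection{Proof of Proposition~\ref{prop:lower}}

Suppose that $\nu$ is compatible with $Q=\mu_1\otimes\cdots\otimes\mu_d$. For
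every Borel set $A\subset\R$,
\begin{equation}\label{eq:nec}
 \nu(A^d)^{1/d}\le\prod_j\mu_j(A)^{1/d}\le\frac1d\sum_j\mu_j(A).
\end{equation}
Summing over a partition gives $\Lambda(\nu)\le1$. If $\nu=P^{(q)}$ with $q>0$,
this says $\Lambda(P)\le1/q$. Considering the event that all coordinates in $T$
are observed gives $q^{|T|}P_T\le Q_T$, so also $\lambda(P)\le1/q$. Now let
$q\uparrow q^*(P)$. When $q^*(P)=0$ there is nothing to prove. \qed

\section{Proof of upper bounds}

\subsection{Proof of Lemma~\ref{lem:tangent}}

For $z\in S_*^{[d]\setminus\{j\}}$, write $(x,z)$ for the vector with $x$ in
position $j$. Differentiation gives
\[
 F_x(p)=\sum_{j=1}^d\ \sum_{z\in S_*^{[d]\setminus\{j\}}}
 \{f(x,z)-f(*,z)\}\prod_{i\ne j}p_{z_i}.
\]
All terms are non-negative, since $f$ is increasing. At $\mu$, only the vectors
$z$ without missing entries contribute. Comparing term by term, we obtain for
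every sub-probability vector $p'$ and all $l,u\ge0$,
\begin{align}
 F_x(p')&\le u^{d-1}F_x(\mu)
 &&\text{if $p'_*=0$ and $p'_y\le u\mu_y$ for all $y\in S$},\label{eq:up}\\
 F_x(p')&\ge l^{d-1}F_x(\mu)
 &&\text{if $p'_y\ge l\mu_y$ for all $y\in S$}.\label{eq:down}
\end{align}

We now construct the path. Put $r_x=p_x/\mu_x$ and
\[
 a=\sum_x\mu_x(r_x-1)_+,\qquad b=\sum_x\mu_x(1-r_x)_+ .
\]
Then $b-a=p_*\ge0$. If $b=0$, then $p=\mu$ and there is nothing to prove. Assume
$b>0$. For $t\in[0,b]$, define $l(t)\in[\min_xr_x,1]$ and
$u(t)\in[1,\max\{1,\max_xr_x\}]$ by
\[
 \sum_x\mu_x\big(1-\max\{r_x,l(t)\}\big)_+=t,\qquad
 \sum_x\mu_x\big(\min\{r_x,u(t)\}-1\big)_+=\min\{t,a\}.
\]
On the stated intervals, the left sides are continuous, piecewise linear and
strictly monotone in $l$ and $u$. Hence $l(t)$ and $u(t)$ are uniquely defined,
continuous and piecewise linear. Moreover $l$ is decreasing, $u$ is
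non-decreasing, and $u$ is constant on $[a,b]$. Set
\[
 r_x(t)=\min\{\max\{r_x,l(t)\},u(t)\},\qquad p_x(t)=\mu_xr_x(t).
\]
Then $p(0)=\mu$ and $p(b)=p$. Also $\sum_xp_x(t)=1+\min\{t,a\}-t$, so $p(t)$ is a
sub-probability vector with $p_*(t)=(t-a)_+$. Every ratio $r_y(t)$ lies in
$[l(t),u(t)]$.

Consider a time $t$ outside the finitely many break points. If $r'_x(t)>0$, then
$r_x(t)=u(t)$ and $t<a$. In that case $p_*(t)=0$, and \eqref{eq:up} applies. If
$r'_x(t)<0$, then $r_x(t)=l(t)$, and \eqref{eq:down} applies. In both cases, and
trivially when $r'_x(t)=0$,
\[
 F_x(p(t))\,r'_x(t)\le F_x(\mu)\,r_x(t)^{d-1}r'_x(t).
\]
Therefore
\[
 F(p)-F(\mu)=\sum_x\mu_x\int_0^bF_x(p(t))\,r'_x(t)\,dt
 \le\sum_x\mu_xF_x(\mu)\,\frac{r_x^d-1}{d},
\]
which is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We first treat a finite alphabet $S$. Let $\nu$ be directed by a random
sub-probability vector $p$, and let $\mu$ be a probability vector with
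$\|p_x\|_d\le\mu_x$ for all $x$. If $\mu_x=0$, then $p_x=0$ almost surely, so we
may remove such symbols. Fix $E\subset S^d$, and let $f$ be the indicator of the
complement of $E^{\downarrow}$. Filling in entries can only shrink the set of
imputations, so $f$ is increasing. Taking expectations in
Lemma~\ref{lem:tangent} gives
\[
 1-\nu(E^{\downarrow})=\E F(p)
 \le F(\mu)+\frac1d\sum_x\mu_xF_x(\mu)\Big(\frac{\E p_x^d}{\mu_x^d}-1\Big)
 \le F(\mu)=1-\mu^{\otimes d}(E).
\]
By \eqref{eq:hall}, $\nu$ is compatible with $\mu^{\otimes d}$.

We return to $\R$. The condition in (i) is necessary by the first inequality in
\eqref{eq:nec}. If it holds, the finite case applies to every discretization of
$\nu$ and $\mu$, and Lemma~\ref{lem:limit} gives compatibility with
$\mu^{\otimes d}$.

The condition in (ii) is necessary by Proposition~\ref{prop:lower}. If
$\Lambda(\nu)\le1$, then $\sum_{A\in S_h}\|p(A)\|_d\le1$ for every $h$. There is
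thus a probability vector $\mu^h$ on $S_h$ with $\mu^h_A\ge\|p(A)\|_d$ for every
cell $A$. The finite case and Lemma~\ref{lem:limit} show that $\nu$ is
compatible with independence.

Part (iii) is Lemma~\ref{lem:index}(ii). Finally, if $P$ is directed by $p$, then
$P^{(q)}$ is directed by $qp$ and has index $q\Lambda(P)$. The last assertion now
follows from (ii). \qed

\subsection{Proof of Theorem~\ref{thm:general}}

We begin with a lemma. Fix $q\in(0,1)$ and put $\kappa=q/(1-q)$. For a family
$D$ of subsets of $[d]$, let $b_q(D)$ be the probability that $D$ contains a
random set which includes each element independently with probability $q$.

\begin{lemma}\label{lem:l2}
Suppose that $D$ is closed under taking subsets. If real numbers
$(a_T)_{T\subset[d]}$ satisfy $\sum_{T\subset M}a_T=0$ for every $M\notin D$,
then
\[
 a_\emptyset^2\le b_q(D)\sum_T\kappa^{|T|}a_T^2 .
\]
\end{lemma}

\begin{proof}
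Use the inner product $\langle a,a'\rangle=\sum_T\kappa^{|T|}a_Ta'_T$. Let $V_D$
be the subspace defined by the hypothesis, and let $e$ be the unit vector at
$\emptyset$. The claim is equivalent to saying that the projection of $e$ onto
$V_D$ has squared norm at most $b_q(D)$. We use induction on the size of the
ground set. The case of an empty ground set is immediate.

Among the subsets $M$ of $[d-1]$, let $D_0$ consist of those with $M\in D$, and
$D_1$ of those with $M\cup\{d\}\in D$. Then $D_1\subset D_0$, so
$V_{D_1}\subset V_{D_0}$. Let $\pi_i$ be the squared norm of the projection of $e$
onto $V_{D_i}$. By induction, $\pi_i\le b_q(D_i)$.

For $T\subset[d-1]$, put $v_T=a_T$ and $w_T=a_T+a_{T\cup\{d\}}$. Then
$v\in V_{D_0}$ and $w\in V_{D_1}$. Write $v=v'+v''$, with $v'\in V_{D_1}$ and
$v''\in V_{D_0}$ orthogonal to $V_{D_1}$. We have
\[
 \|a\|^2=\|v\|^2+\kappa\|w-v\|^2\ge\|v'\|^2+(1+\kappa)\|v''\|^2
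\]
and
\[
 |a_\emptyset|=|\langle v,e\rangle|
 \le\sqrt{\pi_1}\,\|v'\|+\sqrt{\pi_0-\pi_1}\,\|v''\|.
\]
Since $1/(1+\kappa)=1-q$, the Cauchy--Schwarz inequality gives
\[
 a_\emptyset^2\le\{\pi_1+(1-q)(\pi_0-\pi_1)\}\|a\|^2
 =\{q\pi_1+(1-q)\pi_0\}\|a\|^2\le b_q(D)\|a\|^2 .\qedhere
\]
\end{proof}

The first inequality of the theorem is in Proposition~\ref{prop:lower}. For the
second, suppose that \eqref{eq:spread} holds. Take $q=1/(1+\lambda)$, so that
$\kappa\lambda=1$. It suffices to show that $P^{(q)}$ is compatible with $Q$.
Discretization preserves \eqref{eq:spread}, so by Lemma~\ref{lem:limit} we may
assume that the alphabet $S$ is finite.

Fix $E\subset S^d$ with indicator $\chi$. For $M\subset[d]$, let $\chi_M(x)$ be
the result of averaging $\chi$ under $Q$ over the coordinates outside $M$. Let
$\chi^T=\sum_{M\subset T}(-1)^{|T\setminus M|}\chi_M$ be the terms of the
Hoeffding decomposition \cite{efron}. The function $\chi^T$ depends only on the
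coordinates in $T$, and these functions are orthogonal under $Q$. Moreover,
\[
 \chi_M=\sum_{T\subset M}\chi^T,\qquad\chi^\emptyset=Q(E),\qquad
 \sum_T\E_Q(\chi^T)^2=Q(E).
\]

For $x\in S^d$, let $D_x$ be the family of sets $M$ such that $x$ agrees on $M$
with some element of $E$. This family is closed under taking subsets, and
$\chi_M(x)=0$ for $M\notin D_x$. By Lemma~\ref{lem:l2},
\[
 Q(E)\le b_q(D_x)^{1/2}\Big\{\sum_T\kappa^{|T|}\chi^T(x)^2\Big\}^{1/2}.
\]
Average over $x\sim P$. The average of $b_q(D_x)$ is $P^{(q)}(E^\downarrow)$. The
Cauchy--Schwarz inequality and \eqref{eq:spread} then give
\[
 Q(E)^2\le P^{(q)}(E^\downarrow)\sum_T(\kappa\lambda)^{|T|}\E_Q(\chi^T)^2
 =P^{(q)}(E^\downarrow)\,Q(E).
\]
This proves \eqref{eq:hall}. \qed

\subsection{Proof of Proposition~\ref{prop:gap}}

Let $k\ge2$, and divide $d=km$ coordinates into $m$ groups of size $k$. Draw
$\Theta$ uniformly from $[k]$. Independently in each group, set one uniformly
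chosen coordinate equal to $\Theta$, and draw the others independently and
uniformly from $[k]\setminus\{\Theta\}$. Let $P$ be the resulting law. Given
$\Theta$, any specified values of $j$ coordinates have probability at most
$(k-1)^{-j}$. Comparison with the uniform product law gives
$\lambda(P)\le k/(k-1)$.

Put $q=0.66$, and suppose that $P^{(q)}$ is compatible with
$Q=\bigotimes_j\mu_j$. Each margin of $P$ is uniform. For $\theta\in[k]$ we can
therefore write $\mu_j(\{\theta\})=q/k+\eta_j(\theta)$, where $\eta_j\ge0$ and
$\sum_\theta\eta_j(\theta)\le1-q$. The $Q$-probability that $\theta$ does not
appear in a group $H$ is
\[
 \prod_{j\in H}\Big(1-\frac qk-\eta_j(\theta)\Big)
 \ge\Big(1-\frac qk\Big)^{k-1}\Big(1-\frac qk-\sum_{j\in H}\eta_j(\theta)\Big).
\]
Its average over $\theta$ is at least $c_k=(1-q/k)^{k-1}(q-q/k)$. We have
$c_k\to qe^{-q}>0.341>1-q$. Fix $k$ with $k/(k-1)<1+\varepsilon$ and $1-c_k<q$,
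and fix $t\in(1-c_k,q)$.

For some $\theta$, the expected fraction of groups containing $\theta$ under $Q$
is at most $1-c_k$. Consider the increasing event that $\theta$ appears in more
than $tm$ groups. By Chebyshev's inequality, its $Q$-probability is at most
$1/\{4m(t-1+c_k)^2\}$. Under $P^{(q)}$ and given $\Theta=\theta$, the groups show
$\theta$ independently with probability $q$. The event therefore has
$P^{(q)}$-probability at least $k^{-1}[1-1/\{4m(q-t)^2\}]$. For large $m$, chosen
independently of $Q$, these two bounds contradict compatibility. \qed

\section{Proof of additional results}

If $g$ is the density of $N(0,R)$ and $\one$ is the all-ones vector, direct
integration gives
\begin{equation}\label{eq:gdiag}
 \int g(x,\ldots,x)^{1/d}dx
 =(\det R)^{-1/(2d)}\Big(\frac{d}{\one^\top R^{-1}\one}\Big)^{1/2}.
\end{equation}

\subsection{Proof of Corollary~\ref{cor:forms}}

Given a standard normal $\Theta$, the equicorrelated Gaussian coordinates are
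i.i.d.\ $N(\sqrt\gamma\,\Theta,1-\gamma)$. With $\sigma^2=1+(d-1)\gamma$, we have
$R\one=\sigma^2\one$ and $\det R=(1-\gamma)^{d-1}\sigma^2$. By
Theorem~\ref{thm:main}(iii) and \eqref{eq:gdiag},
$\Lambda(P)=\{\sigma^2/(1-\gamma)\}^{(d-1)/(2d)}$.

For the Clayton copula, put $a=1/\theta$. Take coordinates that are i.i.d.\
exponential with rate $V$, given $V\sim\mathrm{Gamma}(a,1)$. The copula is the
image of this law under the map $x\mapsto(1+x)^{-a}$ in each coordinate, and
this map does not change $\Lambda$. For $x>0$,
\[
 g(x,\ldots,x)=\E(V^de^{-dVx})=a(a+1)\cdots(a+d-1)\,(1+dx)^{-a-d}.
\]
The $d$-th root integrates to
$\{a(a+1)\cdots(a+d-1)\}^{1/d}/a=\prod_{k=1}^{d-1}(1+k\theta)^{1/d}$. In both
models, $q^*(P)=1/\Lambda(P)$ by Theorem~\ref{thm:main}. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}

By Proposition~\ref{prop:lower} and Lemma~\ref{lem:index}(i), the right side of
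\eqref{eq:gdiag} is a lower bound for $1/q^*(P)$.

(i) The matrix $R$ is positive definite, $R\one=(1+\beta)\one$ and $\det R\le1$.
This gives the lower bound. For the upper bound, put $v=1-\beta$. Call a centred
Gaussian vector \emph{admissible} if its coordinates are independent and have
variances at least $v$. Let $e_1,\ldots,e_d$ be the standard basis.

Let $W$ be admissible, and let $W'=W+\sqrt w\,\Theta(e_i+e_j)$, where $i\ne j$
and $\Theta$ is an independent standard normal. Retain each of the coordinates
$i$ and $j$ of $W'$ independently with probability $(1+2w/v)^{-1/4}$, and retain
all others. We claim that the result is compatible with the law of an admissible
vector $W''$. Suppose first that all variances of $W$ equal $v$, and let $g$ be
the density of $(W'_i,W'_j)$. Then $(1+2w/v)^{-1/4}g(x,x)^{1/2}$ is the
$N(0,v+2w)$ density. The claim follows from \eqref{eq:mink} and
Theorem~\ref{thm:main}(i), applied to this pair. For general variances, add the
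same independent Gaussian vector with diagonal covariance to $W'$ and $W''$.

Now represent $P$ as the law of
\[
 \xi+\sum_{i<j}\sqrt{R_{ij}}\,\Theta_{ij}(e_i+e_j),
\]
where $\xi\sim N(0,vI)$ and the standard normals $\Theta_{ij}$ are independent.
We add the terms one at a time. Suppose that the current partial sum $X$ agrees
with an admissible $W$ on a random set $M$, which is independent of $X$ and has
independent membership indicators. Initially $X=W=\xi$ and $M=[d]$. Add the next
term, drawn independently, to both $X$ and $W$, obtaining $X'$ and $W'$. Draw
the retained set $M'$ of the claim independently of everything so far. Then draw
$W''$ from its conditional law given $(W',M')$. The vectors $X'$ and $W''$ agree
on $M\cap M'$. This set is independent of $X'$ and again has independent
membership indicators.

At the end, coordinate $i$ is retained with probability
$\prod_{j\ne i}(1+2R_{ij}/v)^{-1/4}\ge\exp\{-\beta/(2v)\}$. Further deletion makes
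all these probabilities equal to $\exp\{-\beta/(2v)\}$, which proves the upper
bound.

(ii) Here $\det R=(1-\gamma^2)^{d-1}$ and
$\one^\top R^{-1}\one=1+(d-1)(1-\gamma)/(1+\gamma)$. Thus \eqref{eq:gdiag} tends
to $1/(1-\gamma)$, and $\liminf s^*(P)\ge\gamma$.

Put $\sigma^2=(1+\gamma)/(1-\gamma)$ and $Q=N(0,\sigma^2I)$. The row sums of every
principal submatrix $R_T$, and hence its eigenvalues, are at most $\sigma^2$. The
Markov property gives $\det R_T\ge(1-\gamma^2)^{|T|}$. Consequently,
\[
 \frac{dP_T}{dQ_T}\le\frac{\sigma^{|T|}}{(\det R_T)^{1/2}}\le(1-\gamma)^{-|T|}.
\]
Theorem~\ref{thm:general} gives $q^*(P)\ge(1-\gamma)/(2-\gamma)$, that is,
$s^*(P)\le1/(2-\gamma)$. \qed

\section{Proof of results for independence testing}

\subsection{Proof of Theorem~\ref{thm:valid}}

Under the null hypothesis, and after enlarging the probability space, we may
write $X_{ij}=H_j^{-1}(U_{ij})$. Here the $U_{ij}$ are i.i.d.\ uniform on
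$[0,1]$, and $H_j^{-1}$ is the quantile function of column $j$.

A \emph{grid box} is a list $I=(I_1,\ldots,I_d)$ of closed intervals with
endpoints in $\{0,1/n,\ldots,1\}$. There are at most $(n+1)^{2d}$ grid boxes. Let
$w(I)$ be the average length of the intervals. Let $N(I,m)$ count the rows $i$
in which $U_{ij}\in I_j$ for at least $m$ columns $j$. By Hoeffding's inequality
\cite[Theorem~1]{hoeffding}, a sum of $d$ independent Bernoulli variables with
average mean $w$ reaches $m$ with probability at most $\psi_m(w)$. Hence
$N(I,m)$ is binomial with success probability at most $\psi_m(w(I))$. It follows
that $B(N(I,m),\psi_m(w(I)))\le\delta$ has probability at most $\delta$. By a
union bound, with probability at least $1-\alpha$,
\begin{equation}\label{eq:good}
 B\big(N(I,m),\psi_m(w(I))\big)>\delta
 \qquad\text{for all grid boxes $I$ and all $m\in[d]$}.
\end{equation}
This event does not involve the missingness. We show that the algorithm does not
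reject when it occurs.

Fix $K$. In column $j$, take the smallest closed interval containing the $U_{ij}$
of the observed entries in block $k$, or $\{0\}$ if that block is empty. Entries
in different blocks have strictly ordered values, and hence strictly ordered
$U_{ij}$. The lengths of the $K$ intervals in a column therefore sum to at most
one. Rounding their endpoints outwards gives grid boxes $I^1,\ldots,I^K$ with
\[
 \sum_kw(I^k)\le1+2K/n,\qquad N_{K,k,m}\le N(I^k,m).
\]
Since $B$ is non-increasing in its first argument, \eqref{eq:good} implies
$L(N_{K,k,m},m)\le w(I^k)$ for all $k$ and $m$. Thus $T_K\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:power}}

By Lemma~\ref{lem:index}(iii), there is a power of two $K$ such that the sets
$J_k=J_{K,k}$ satisfy $\sum_k\|p(J_k)\|_{d_0}>1$. Each term is positive. Choose
$0<w_k<\|p(J_k)\|_{d_0}$ with $\sum_kw_k>1$. Let $d=d_n\ge d_0$ be any sequence.
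It suffices to show that, for each $k$, there is a choice of $m$ for which
\begin{equation}\label{eq:goal}
 B\big(N_{K,k,m},\psi_m(w_k)\big)\le\delta
\end{equation}
with probability tending to one. Indeed, \eqref{eq:goal} implies
$L(N_{K,k,m},m)\ge w_k$, and $2K/n\to0$. Passing to subsequences, we may assume
that $d$ is constant or that $d\to\infty$.

With $G$ as in Lemma~\ref{lem:index}(iii), call an entry \emph{misplaced} if it
is observed and its block differs from $\lceil KG(Z_{ij})\rceil$. The probability
$\varepsilon_n$ that a given entry is misplaced depends only on the law of one
column, and so not on $d$. Given that the entry is observed, $G(Z_{ij})$ is
uniform. The Glivenko--Cantelli theorem therefore gives $\varepsilon_n\to0$.

Suppose that $d$ is constant, and take $m=d$. The expected fraction of rows with
a misplaced entry is at most $d\varepsilon_n$. Hence
$N_{K,k,d}/n\to\|p(J_k)\|_d^d$ in probability. This limit exceeds
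$w_k^d=\psi_d(w_k)$. By Hoeffding's inequality, there is a $c>0$ such that the
left side of \eqref{eq:goal} is at most $e^{-cn}$ with probability tending to
one. Since $\delta$ decreases only polynomially in $n$, \eqref{eq:goal} follows.

Suppose that $d\to\infty$. Choose $a>w_k$ and $\eta>0$ such that
$\pi_0=\Pr\{p(J_k)>a+2\eta\}>0$, and take $m=\lceil ad\rceil$. By Chebyshev's
inequality, a row has at least $(a+\eta)d$ entries in $J_k$ with probability at
least $\pi_0\{1-1/(4d\eta^2)\}$. These events are independent across rows. By
Markov's inequality, the expected fraction of rows with more than $\eta d$
misplaced entries is at most $\varepsilon_n/\eta$. Consequently,
$N_{K,k,m}\ge\pi_0n/2$ with probability tending to one.

Pinsker's inequality gives $\psi_m(w_k)\le\exp\{-2d(a-w_k)^2\}$, and a union
bound gives $B(N,\pi)\le2^n\pi^N$. With probability tending to one, the left
side of \eqref{eq:goal} is thus at most
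\[
 \exp\{n\log2-\pi_0(a-w_k)^2nd\}.
\]
Since $\log(1/\delta)=O(d\log n)$, this is below $\delta$ once $n$ and $d$ are
large. \qed

\end{document}
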